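\documentclass[10pt]{article}
\usepackage[hscale=0.7,vscale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PMC}{\textsc{PMC}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\free}{\operatorname{free}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\al}{\mathsf{al}}

\title{Search-Based Projected Model Counting Needs Almost Full Tables\\
to Be Fixed-Parameter Tractable in Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove unconditional lower bounds for \emph{projected model counting} (\PMC) by search. Fichte, Hecher, Morak, and Woltran showed that \PMC{} is fixed-parameter tractable in the primal treewidth~$k$, using tables of double exponential size. We ask how much of these tables can be replaced by branching and caching. We consider counters whose subproblems arise by assigning projection variables, and which may split a subproblem by any bilinear identity into two tables of at most $R$ subproblems each. If $R=2^{2^k}$, then linearly many subproblems suffice for every fixed~$k$. If $2\le R\le 2^{2^k}/512$, then the worst-case number of subproblems on inputs of size~$n$ is $n^{\Theta(2^k)}$. Decision-DNNFs for the projected models likewise have worst-case size $n^{\Theta(2^k)}$. Hence no heuristic makes branching on projection variables with component caching fixed-parameter tractable in the treewidth.
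\end{abstract}

\section{Introduction}

Exact algorithms for the \emph{model counting problem} (\#\textsc{Sat}) mostly follow one of two approaches. \emph{Dynamic programming} fills tables along a tree decomposition~\cite{SS10}. \emph{Search} branches on variables, splits the formula into components, and caches their counts. Both exploit treewidth equally well. With a suitable branching order, search runs in time $2^{O(k)}n^{O(1)}$ on formulas of size~$n$ and primal treewidth~$k$~\cite{BDP09,OD14}. A run of such a search can be recorded as a circuit called a \emph{decision-DNNF}~\cite{HD07}, so lower bounds on these circuits apply to all heuristics at once~\cite{BLRS17}.

In \emph{projected model counting} (\PMC), one counts the assignments to a set of projection variables that extend to a model. Search carries over by branching on projection variables first and solving a satisfiability problem once none is left~\cite{ACMS15}. Fichte, Hecher, Morak, and Woltran~\cite{FHMW18} carried over dynamic programming by means of inclusion-exclusion. Their algorithm takes time $2^{2^{k+4}}n^{O(1)}$, and its tables have up to $2^{2^{k+1}}$ rows. Building on Lampis and Mitsou~\cite{LM17}, they also excluded time $2^{2^{o(k)}}n^{o(k)}$ under the exponential time hypothesis. (A refutation of that hypothesis has recently been claimed; see~\cite{DL26}.) Capelli and Mengel~\cite{CM19} extended the algorithmic result and compiled the projected models into a structured d-DNNF of size $2^{2^{O(k)}}n$.

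Tables of this size are impractical already for small~$k$, and later implementations combine small tables with search~\cite{FHMTW23}. This raises the question how far the tables can shrink, with search doing the remaining work, before fixed-parameter tractability is lost. For pathwidth, branching and caching alone suffice~\cite{FPV05}. For treewidth, the lower bounds we know of leave the question open. Exponential lower bounds on decision-DNNFs for DNF formulas~\cite{BLRS17} yield a double exponential dependence on~$k$, which is compatible with fixed-parameter tractability. Razgon~\cite{R16} proved a bound of $n^{\Omega(k)}$ for read-once branching programs, but his formulas have small decision-DNNFs. Further bounds of this kind concern decision-DNNFs that are ordered or structured~\cite{CCR17,CR25}, or whose conjunctions are imbalanced~\cite{R25}.

\paragraph{New Contributions.}
\begin{enumerate}
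\item We define \emph{$R$-traces}, which record searches that may use tables with $R$ rows. Subproblems arise by assigning projection variables. A subproblem may be expressed through two tables of smaller subproblems by any bilinear identity, including inclusion-exclusion. Branching and component splitting need only $R=2$.

\item We locate the \emph{table size at which such searches become fixed-parameter tractable} up to a constant factor. For $R=2^{2^k}$ there are traces of size $O(2^{2^{k+1}}n)$. For every fixed $k\ge4$ and $2\le R\le 2^{2^k}/512$, the worst-case size lies between
\[
 n^{2^{k-3}-1-o(1)}\qquad\text{and}\qquad O\bigl(n^{2^{k+1}+1}\bigr).
\]
Thus tables below the threshold improve the worst-case exponent of plain branching by at most a constant factor.

\item We obtain the same two bounds for \emph{unrestricted decision-DNNFs} that represent the projected models. So the parity between search and dynamic programming, which holds for \#\textsc{Sat}, fails for \PMC.
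\end{enumerate}

The lower bound is the main result, while the upper bounds adapt standard arguments~\cite{FPV05,JS12,CM19}. The lower bound uses no complexity assumption, but unlike that of~\cite{FHMW18} it concerns a restricted class of algorithms (see Remark~\ref{rem:scope}).

Our construction draws on several known ideas. Binary trees force a logarithmic overhead on sequential computations, as in Razgon's bound~\cite{R16} and in Kashyap's separation of trellis and tree complexity of linear codes~\cite{K09}. Few quantified variables can address exponentially many objects~\cite{LM17}. A global constraint can obstruct decomposition~\cite{CCR17}. The new ingredient is a way to use almost all $2^k$ assignments of a separator for two purposes at once. They carry parities that a sequential search must remember, and they give almost maximal rank to every split that would let it forget them.

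\section{Preliminaries}

We write $[w]=\{1,\dots,w\}$ and use $\oplus$ for addition modulo~2. Logarithms are binary, and ranks are taken over~$\mathbb{Q}$.

\paragraph{Satisfiability.}
Formulas are in conjunctive normal form. A formula $F$ has variables $\var(F)$ and size $\|F\|$, the number of its literal occurrences. By $F[\alpha]$ we mean $F$ simplified under a partial assignment~$\alpha$. To \emph{flip} a set of variables in an assignment is to negate their values.

\paragraph{Projected Model Counting.}
An instance $(F,P)$ consists of a formula $F$ and a non-empty set $P\subseteq\var(F)$ of \emph{projection variables}. Its \emph{projected function} $f\colon\{0,1\}^P\to\{0,1\}$ has $f(y)=1$ if and only if $F[y]$ is satisfiable. The task is to compute $\sum_y f(y)$.

\begin{example}\label{ex:run}
Let $F=\{v\vee p_1,\ v\vee p_2,\ \neg v\vee p_3,\ \neg v\vee p_4\}$ and $P=\{p_1,\dots,p_4\}$. Then $f=(p_1\wedge p_2)\vee(p_3\wedge p_4)$. The formula has 8 models and 7 projected models.
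\end{example}

\paragraph{Decision-DNNFs.}
A \emph{decision-DNNF} is a rooted directed acyclic graph whose sinks are labeled 0 or~1. Every inner node has two children. A \emph{decision node} tests a variable that is not tested below it and takes the value of the selected child. A \emph{conjunction node} computes the conjunction of its children, which must test disjoint sets of variables. The size is the number of nodes. Ordered binary decision diagrams (OBDDs) are a special case.

\paragraph{Tree Decompositions and Treewidth.}
The \emph{primal graph} of $F$ has vertex set $\var(F)$, with an edge between any two variables that share a clause. A \emph{tree decomposition} is a tree with a \emph{bag} $\chi(t)$ of vertices at each node~$t$, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its \emph{width} is the largest bag size minus one. The \emph{treewidth} of $F$ is the least width of a tree decomposition of its primal graph.

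\section{Search with Tables for PMC}

We first fix the model of computation. Let $(F,P)$ be an instance with projected function~$f$.

\begin{definition}
A \emph{subproblem} is an assignment $\alpha$ to a subset of~$P$. We write $\free(\alpha)$ for the set of unassigned variables of $P$, and $f_\alpha$ for the function on $\{0,1\}^{\free(\alpha)}$ given by $f_\alpha(y)=f(\alpha\cup y)$. The subproblem is \emph{trivial} if $|\free(\alpha)|\le1$ or $f_\alpha$ is constant.
\end{definition}

\begin{definition}
An \emph{$R$-split} of $\alpha$ consists of a partition $(X_1,X_2)$ of $\free(\alpha)$ into non-empty sets and two \emph{tables} $\tau_1,\tau_2$. Table $\tau_i$ is a set of at most $R$ subproblems with free set $X_i$, called \emph{rows}. We require that there are rationals $\lambda_{\beta\gamma}$ with
\begin{equation}\label{eq:split}
 f_\alpha(y_1\cup y_2)=\sum_{\beta\in\tau_1}\sum_{\gamma\in\tau_2}
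 \lambda_{\beta\gamma}\,f_\beta(y_1)\,f_\gamma(y_2)
\end{equation}
for all $y_1\in\{0,1\}^{X_1}$ and $y_2\in\{0,1\}^{X_2}$.

An \emph{$R$-trace} is a set $\mathcal K$ of subproblems that contains the empty assignment and in which every non-trivial member has an $R$-split with all rows in~$\mathcal K$. Its \emph{size} is $|\mathcal K|$.
\end{definition}

Summing~\eqref{eq:split} over $y_1$ and $y_2$ gives the count of $\alpha$ from the counts of the rows. Rows need not extend~$\alpha$, so any cached subproblem can be reused. Every subproblem may choose its own partition. Finding partitions, rows, and coefficients is free of charge, and so are satisfiability and equivalence tests.

\begin{example}
In Example~\ref{ex:run}, the variable $v$ separates $X_1=\{p_1,p_3\}$ from $X_2=\{p_2,p_4\}$. Assignments to $X_2$ yield the functions $p_1$, $p_3$, and $p_1\vee p_3$, and the other side is symmetric. Inclusion-exclusion gives the 3-split
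\[
 f=p_1p_2+p_3p_4-\bigl(p_1+p_3-(p_1\vee p_3)\bigr)\bigl(p_2+p_4-(p_2\vee p_4)\bigr)
\]
and the count $2\cdot2+2\cdot2-(2+2-3)^2=7$.
\end{example}

Let $\rk_\alpha(X_1,X_2)$ be the rank of the matrix with entries $f_\alpha(y_1\cup y_2)$, indexed by $y_1$ and~$y_2$.

\begin{observation}\label{obs:rank}
A subproblem $\alpha$ has an $R$-split along $(X_1,X_2)$ if and only if $\rk_\alpha(X_1,X_2)\le R$. In that case the rows can be chosen to extend~$\alpha$.
\end{observation}
\begin{proof}
Equation~\eqref{eq:split} bounds the rank by~$R$. Conversely, a matrix $A$ of rank $r$ has an invertible $r\times r$ submatrix $A[I,J]$, and $A=A[\cdot,J]\,A[I,J]^{-1}A[I,\cdot]$. Its columns and rows are the functions of extensions of~$\alpha$.
\end{proof}

The next statement shows that traces cover search with component caching.

\begin{proposition}\label{prop:dnnf}
If $f$ has a decision-DNNF of size $s$, then $(F,P)$ has a 2-trace of size at most~$7s$.
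\end{proposition}
\begin{proof}
Going bottom-up, replace each decision node with equivalent children by one of them. Replace each conjunction node that has a sink as a child by the sink 0 or by its other child, as appropriate. Then drop unreachable nodes. Now the function $g_v$ of every inner node $v$ is non-constant. By induction from the root, $g_v$ arises from $f$ by fixing variables; below a conjunction we fix a model of the sibling. Let $X_v$ be the set of variables on which $g_v$ depends. We put into the trace a subproblem $\alpha_v$ with free set $X_v$ and function~$g_v$.

For a conjunction node, $\alpha_v$ has a 1-split into the subproblems of its children. For a decision node on $p$ with $|X_v|\ge2$, Observation~\ref{obs:rank} gives a 2-split along $(\{p\},X_v\setminus\{p\})$. We add its at most four rows. Those with free set $\{p\}$ are trivial. We also add the empty assignment.

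Each non-trivial subproblem just added has the function $g_{v'}$ of an inner node $v'$, possibly with a set $Z$ of further free variables on which it does not depend. If $Z=\emptyset$, it uses the split of~$\alpha_{v'}$. Otherwise it has a 1-split into $\alpha_{v'}$ and a trivial row with free set $Z$ and function~1, obtained by fixing a model of~$g_{v'}$. We add that row as well. This makes at most 7 subproblems per inner node and 2 more for the root. The bound follows since there is at least one sink.
\end{proof}

\begin{remark}\label{rem:scope}
Traces impose two restrictions. Subproblems arise from $f$ by assigning projection variables, and~\eqref{eq:split} is an identity between functions. Rules that preserve only the count, such as caching up to a renaming of variables, are not covered. The algorithm of~\cite{FHMW18} stores sizes of intersections of sets of projected models, so its run is not literally a trace. Theorem~\ref{thm:upper}(a) below is its counterpart in our model.
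\end{remark}

\section{Hard Instances of Small Treewidth}\label{sec:hard}

In this section, we define the hard function and study its splits. Fix $k\ge4$ and $h\ge k+2$, and let
\[
 w=2^{k-2}-2,\qquad\text{so that}\qquad 4w=2^k-8.
\]
Let $T$ be the complete binary tree with $2^h-1$ nodes, and let $T_t$ be the subtree rooted at~$t$. We use Boolean $2\times2$ matrices, indexed by $\{0,1\}$ and multiplied over $(\vee,\wedge)$. For a bit $\varepsilon$, let $S^\varepsilon$ be the permutation matrix with $S^\varepsilon[a,b]=1$ if and only if $a\oplus b=\varepsilon$.

\begin{definition}
The set $P$ contains the following variables for every node $t$ of~$T$:
\begin{itemize}
\item the four entries of a matrix $M_{t,j}$ for each $j\in[w]$, and three variables $z_t,o_t,q_t$, which together form the \emph{local set} $L_t$;
\item one variable $e_{t,j}$ for each $j\in[w]$.
\end{itemize}
Given an assignment to $P$, let $A_{t,j}$ be the product of the matrices $M_{s,j}S^{z_s}$ over all $s\in T_t$, taken in preorder. We say that $t$
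\begin{itemize}
\item is \emph{open} if $o_t=z_t$;
\item is \emph{proper} if $o_t=q_t=z_t$ and $M_{t,j}\in\{S^0,S^1\}$ for all $j$;
\item \emph{fires} if $A_{t,j}[a,b]=1$ for some $j,a,b$ with $a\oplus b\ne e_{t,j}$.
\end{itemize}
There is an \emph{alarm} if some node $t$ fires and all nodes outside $T_t$ are open. The function $f=f_{k,h}$ has value 1 if and only if all nodes are proper or there is an alarm.
\end{definition}

If all nodes are proper, each matrix carries one bit, and the variables $e_{t,j}$ are compared with parities of subtrees. If two nodes are not open, the tests between them cannot raise an alarm. These two nodes can then use all four entries of every matrix to communicate.

\begin{proposition}\label{prop:enc}
The function $f_{k,h}$ is the projected function of an instance $(F_{k,h},P)$ of treewidth at most $k$ with $2^h\le\|F_{k,h}\|\le2^{h+O(k)}$.
\end{proposition}

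We give the proof in Section~\ref{sec:enc}. Until then, only the function matters.

Let $C$ be the set of assignments under which all nodes are proper and no node fires. Write $x_{t,j}$ for the variable $M_{t,j}[0,1]$. If all nodes are proper, then $A_{t,j}=S^\varepsilon$ for $\varepsilon=\bigoplus_{s\in T_t}(x_{s,j}\oplus z_s)$. Hence $C$ is the solution set of the following equations, where $t\in T$ and $j\in[w]$:
\begin{align}
 M_{t,j}[a,b]\oplus x_{t,j}&=a\oplus b\oplus1\qquad\text{for }(a,b)\ne(0,1),\label{eq:mat}\\
 x_{t,j}\oplus z_t\oplus e_{t,j}\oplus\bigoplus_{t'\text{ child of }t}e_{t',j}&=0,\label{eq:par}\\
 o_t\oplus z_t=0,\qquad q_t\oplus z_t&=0.\label{eq:ctl}
\end{align}
The set $C$ is non-empty, since all $x_{t,j}$ and $z_t$ can be chosen freely. For an assignment $y$, let $y^t$ be $y$ with $q_t$ flipped.

\begin{observation}\label{obs:diff}
Let $y\in\{0,1\}^P$ satisfy $q_t=z_t$. Then $f(y)-f(y^t)$ is 1 if $y\in C$, and 0 otherwise.
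\end{observation}
\begin{proof}
Proper nodes are open. So $f$ is the sum of the indicator of $C$ and the indicator of an alarm. The latter does not depend on $q_t$, and $y^t\notin C$.
\end{proof}

Next, we describe sets of variables that can be flipped without leaving~$C$.

\begin{definition}
A set $Y\subseteq P$ is a \emph{link} if each of the equations \eqref{eq:mat}--\eqref{eq:ctl} contains either none or exactly two of its variables, and these pairs form a connected graph on~$Y$. Links are \emph{independent} if no equation contains variables of two of them. A set $X$ \emph{cuts} $Y$ if $\emptyset\ne Y\cap X\ne Y$.
\end{definition}

\begin{observation}\label{obs:link}
\begin{enumerate}
\item[(a)] Flipping a link maps $C$ to itself. If $X$ cuts a link $Y$, then some equation contains exactly one variable of $Y\cap X$.
\item[(b)] The local sets $L_t$ are independent links.
\item[(c)] For a node $t$ with parent $s$, let $E_{t,j}$ consist of $e_{t,j}$ and the entries of $M_{t,j}$ and $M_{s,j}$. Then $E_{t,j}$ is a link. It meets only the equations \eqref{eq:mat} and \eqref{eq:par} for $(t,j)$ and $(s,j)$.
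\end{enumerate}
\end{observation}
\begin{proof}
Part (a) follows from the definition. The set $L_t$ meets only the equations of node~$t$. These pair $x_{t,j}$ with the other entries of $M_{t,j}$, and pair $z_t$ with $o_t$, $q_t$, and every~$x_{t,j}$. In $E_{t,j}$, equations~\eqref{eq:mat} connect the entries of each matrix, and equations~\eqref{eq:par} pair $e_{t,j}$ with $x_{t,j}$ and with~$x_{s,j}$.
\end{proof}

\begin{definition}
A node $t$ is \emph{full} in $X\subseteq P$ if $L_t\subseteq X$. A subproblem $\alpha$ \emph{fits} $c\in C$ if $\alpha\cup c|_{\free(\alpha)}\in C$.
\end{definition}

For the next three lemmas, let $\alpha$ be a subproblem that fits $c\in C$. Let $X=\free(\alpha)$, let $c'=\alpha\cup c|_X\in C$, and let $(X_1,X_2)$ be a partition of~$X$. The first lemma is the source of the threshold.

\begin{lemma}\label{lem:wide}
If some node is full in $X_1$ and some node is full in $X_2$, then $\rk_\alpha(X_1,X_2)\ge2^{4w}-1$.
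\end{lemma}
\begin{proof}
Let $t_i$ be full in $X_i$. By symmetry, assume that $t_1$ precedes $t_2$ in preorder. We modify $c'$ by flipping $o_{t_1}$ and $o_{t_2}$ and by replacing each $M_{t_1,j}$ and $M_{t_2,j}$ with arbitrary matrices $U_j$ and~$V_j$. The resulting values of $f$, indexed by $(U_j)_j$ and $(V_j)_j$, form a submatrix of the matrix of~$f_\alpha$.

Exactly the nodes $t_1$ and $t_2$ are not open. So $f$ has value 1 if and only if some node $s$ with $t_1,t_2\in T_s$ fires. There is at least one node whose subtree contains both, namely the root. For any such $s$ and any $j$, we have
\[
 A_{s,j}=S^{\mu}\,U_j\,S^{\delta_j}\,V_j\,S^{\eta}
\]
for bits $\mu,\delta_j,\eta$ determined by~$c'$. The bit $\delta_j$ does not depend on $s$, because $T_s$ is an interval of the preorder. Let $\xi_j=c'(x_{t_1,j})\oplus c'(x_{t_2,j})$. Since $c'\in C$, the value of $e_{s,j}$ is $\mu\oplus\delta_j\oplus\eta\oplus\xi_j$.

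The 1-entries of $A_{s,j}$ are at the positions $(a\oplus\mu,\,a'\oplus\eta)$ such that $U_j[a,b]=V_j[b\oplus\delta_j,a']=1$ for some~$b$. Such an entry makes $s$ fire if and only if $a'=a\oplus\delta_j\oplus\xi_j\oplus1$. This condition does not involve~$s$. Hence $f$ has value 1 if and only if
\[
 U_j[a,b]=V_j[\,b\oplus\delta_j,\ a\oplus\delta_j\oplus\xi_j\oplus1\,]=1
 \qquad\text{for some }j,a,b.
\]
This pairs the $4w$ entries of the $U_j$ bijectively with those of the~$V_j$. So the submatrix records whether two subsets of a $4w$-element set intersect. It is the all-ones matrix minus the $4w$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, and its rank is at least $2^{4w}-1$.
\end{proof}

A search might try to avoid Lemma~\ref{lem:wide} by cutting many local sets at once. This also requires large tables.

\begin{lemma}\label{lem:few}
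If $m\ge1$ nodes are full in $X$ but in neither $X_1$ nor $X_2$, then $\rk_\alpha(X_1,X_2)\ge2^{m-2}$.
\end{lemma}
\begin{proof}
Let $s$ be one of these nodes, and let $I$ be the set of the others. For $J_1,J_2\subseteq I$, obtain $y_{J_1,J_2}$ from $c'$ by flipping $L_t\cap X_1$ for all $t\in J_1$ and $L_t\cap X_2$ for all $t\in J_2$. By Observation~\ref{obs:link}, this assignment lies in $C$ if and only if $J_1=J_2$. By Observation~\ref{obs:diff}, the matrices with entries $f(y_{J_1,J_2})$ and $f(y^s_{J_1,J_2})$ therefore differ by the identity matrix of order $2^{m-1}$. Both are submatrices of the matrix of $f_\alpha$, so $2^{m-1}\le2\rk_\alpha(X_1,X_2)$.
\end{proof}

The third lemma shows that subtraction does not help a search to avoid fitting subproblems.

\begin{lemma}\label{lem:fit}
If some node is full in $X_1$, then in every split of $\alpha$ along $(X_1,X_2)$ the table $\tau_1$ has a row that fits~$c$.
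\end{lemma}
\begin{proof}
Let $t$ be full in $X_1$, and let $c_i=c|_{X_i}$. Observation~\ref{obs:diff} and equation~\eqref{eq:split} give
\[
 1=f_\alpha(c_1\cup c_2)-f_\alpha(c_1^t\cup c_2)
 =\sum_{\beta,\gamma}\lambda_{\beta\gamma}\bigl(f_\beta(c_1)-f_\beta(c_1^t)\bigr)f_\gamma(c_2).
\]
So $f_\beta(c_1)\ne f_\beta(c_1^t)$ for some $\beta\in\tau_1$. The assignment $c_1$ gives equal values to $q_t$ and $z_t$, so Observation~\ref{obs:diff} yields $\beta\cup c_1\in C$.
\end{proof}

\section{Trace Size (Upper and Lower Bounds)}

We start with the upper bounds, which hold for arbitrary instances $(F,P)$. We say that $Z\subseteq\var(F)$ \emph{separates} $X\subseteq P$ if every path from $X$ to $P\setminus X$ in the primal graph meets~$Z$. In that case $Z$ also separates $P\setminus X$.

\begin{lemma}\label{lem:sep}
If $Z$ separates $X$, then there are at most $2^{2^{|Z|}}$ distinct functions $f_\alpha$ with $\free(\alpha)=X$.
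\end{lemma}
\begin{proof}
Write $F=F_1\cup F_2$, where the two parts share only variables of $Z$, the projection variables of $F_1$ lie in $X\cup Z$, and those of $F_2$ lie in $(P\setminus X)\cup Z$. Let $\sigma_\alpha$ be the set of assignments $\zeta$ to $Z$ that agree with $\alpha$ and for which $F_2[\alpha\cup\zeta]$ is satisfiable. Then $f_\alpha(y)=1$ if and only if some $\zeta\in\sigma_\alpha$ agrees with $y$ and makes $F_1[y\cup\zeta]$ satisfiable. So $\sigma_\alpha$ determines~$f_\alpha$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(F,P)$ have treewidth at most $k$, where $k\ge1$.
\begin{enumerate}
\item[(a)] There is a $2^{2^k}$-trace of size at most $2^{2^{k+1}}\cdot2|P|$.
\item[(b)] There are an OBDD for the projected function and a 2-trace, both of size $O(|P|^{2^{k+1}+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a rooted tree decomposition of width at most $k$ in which adjacent bags differ. They then share at most $k$ variables. Assign each projection variable to the topmost node whose bag contains it. Let $P_t$ be the set of variables assigned to $t$ or to its descendants. It is partitioned into \emph{items}: the singletons of the variables assigned to $t$, and the non-empty sets $P_{t'}$ for children $t'$ of~$t$. Every union of items is separated by~$\chi(t)$. A single item is separated by at most $k$ variables, namely by itself if it is a singleton and by $\chi(t)\cap\chi(t')$ otherwise.

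At each node we unite the items one at a time. This gives a binary tree $B$ with leaf set $P$ and fewer than $2|P|$ nodes. Let $X_v$ be the set of leaves below~$v$. Every $X_v$ is separated by at most $k+1$ variables, and every inner node has a child whose set is separated by at most~$k$.

(a) For each node $v$ of $B$, take one subproblem for each distinct function with free set~$X_v$. Lemma~\ref{lem:sep} gives the size bound. Split a subproblem of an inner node along the sets of its children. By the same lemma, the matrix has at most $2^{2^k}$ distinct rows or at most $2^{2^k}$ distinct columns. Now apply Observation~\ref{obs:rank}, and replace each row of the split by the chosen subproblem with the same function.

(b) Order $P$ by a depth-first traversal of $B$ that visits a child with more leaves first. A path from the root enters a second child at most $\log|P|$ times. So every proper prefix of the order is a disjoint union of at most $\log|P|$ sets~$X_v$. Call two assignments $\alpha,\alpha'$ to $X_v$ equivalent if $f_\alpha=f_{\alpha'}$. Lemma~\ref{lem:sep}, applied to $P\setminus X_v$, shows that there are at most $2^{2^{k+1}}$ classes. Replacing the assignment to one set $X_v$ by an equivalent one does not change the function of an assignment to the prefix. Hence each prefix yields at most $|P|^{2^{k+1}}$ functions, which bounds the number of OBDD nodes per variable. Proposition~\ref{prop:dnnf} gives the trace.
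\end{proof}

For the lower bound we return to the notation of Section~\ref{sec:hard}. We show that a search must pass through subproblems in which about a third of the nodes are full, and that each of these fits only few elements of~$C$. The fraction $1/3$ comes from a familiar digit argument for complete trees. An edge of $T$ is a \emph{boundary edge} of a node set $N$ if exactly one of its ends lies in~$N$.

\begin{lemma}\label{lem:iso}
Let $\Delta\ge2h$, and let $N$ be a set of nodes of $T$ with $\bigl||N|-2^h/3\bigr|\le\Delta$. Then the boundary edges of $N$ contain a matching of size at least $\frac12\log\frac{2^h}{48\Delta}$.
\end{lemma}
\begin{proof}
We first show that every sum $\sum_{i=1}^r\pm2^{-a_i}$ with integers $a_1\le\dots\le a_r$ has distance at least $4^{-r}/6$ from~$1/3$. Let $m$ be the largest index with $a_m\le2m$, or 0 if there is none. The first $m$ terms add up to a multiple of $4^{-m}$, which has distance at least $4^{-m}/3$ from~$1/3$. The other terms have total absolute value at most $\sum_{i>m}2^{-2i-1}=4^{-m}/6$. The claim follows.

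Let $\nu$ be the size of a largest matching of boundary edges. We may assume $\nu\le h/2$, so $3\nu+1\le\Delta$. By K\H{o}nig's theorem, some set $K$ of $\nu$ nodes covers all boundary edges. Color each node 1 if it lies in $N$ and 0 otherwise. Going top-down, give each non-root node of $K$ the current color of its parent. Call the resulting coloring~$\kappa$. A node now differs in color from its parent only if the parent is in~$K$. Therefore
\[
 \sum_t\kappa(t)=\kappa(\mathrm{root})\,|T|+
 \sum_{s\in K}\ \sum_{t\text{ child of }s}\bigl(\kappa(t)-\kappa(s)\bigr)|T_t|.
\]
Each inner sum has the form $d\,(2^i-1)$ with $d\in\{0,\pm1,\pm2\}$. The left-hand side differs from $|N|$ by at most~$\nu$. So $|N|$ is within $3\nu+1$ of a signed sum of at most $\nu+1$ powers of two. The first paragraph, scaled by $2^h$, gives $2^h4^{-\nu}/24\le\Delta+3\nu+1\le2\Delta$.
\end{proof}

We call a subproblem \emph{critical} if the number of nodes that are full in its free set lies between $2^h/3-2^k$ and $2^h/3$. Let
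\[
 \ell=\frac w2\,\log\frac{2^h}{48\cdot2^kh}.
\]

\begin{lemma}\label{lem:crit}
A critical subproblem fits at most $2^{-\ell}|C|$ elements of~$C$.
\end{lemma}
\begin{proof}
Let $\alpha$ be critical, and let $X=\free(\alpha)$. We claim that $X$ cuts at least $\ell$ independent links. If $X$ cuts at least $wh$ local sets, this follows from Observation~\ref{obs:link}(b). Otherwise, let $N_j=\{t\mid x_{t,j}\in X\}$ for $j\in[w]$. This set contains all nodes that are full in $X$, and each of its other nodes has its local set cut. Hence $\bigl||N_j|-2^h/3\bigr|\le2^kh$. By Lemma~\ref{lem:iso}, the boundary edges of $N_j$ contain a matching of size at least~$\ell/w$. For each matching edge, with lower end $t$, the set $X$ cuts~$E_{t,j}$. By Observation~\ref{obs:link}(c), the links obtained for all $j$ are independent. This proves the claim.

Let $Y_1,\dots,Y_m$, with $m\ge\ell$, be independent links cut by~$X$. They are pairwise disjoint, and flipping unions of them partitions $C$ into classes of size~$2^m$. Let $c$ and $\tilde c$ be distinct members of one class. Then $\alpha\cup c|_X$ and $\alpha\cup\tilde c|_X$ differ exactly on $\bigcup_{i\in I}(Y_i\cap X)$ for some $I\ne\emptyset$. By Observation~\ref{obs:link}(a) and independence, some equation contains exactly one variable of this set. So the two assignments are not both in $C$, and $\alpha$ fits at most one member of each class.
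\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $k\ge4$, $h\ge k+2$, and $R\le2^{2^k}/512$. The instance $(F_{k,h},P)$ has treewidth at most $k$ and size at most $2^{h+O(k)}$, and each of its $R$-traces has size at least
\[
 \left(\frac{2^h}{48\cdot2^kh}\right)^{2^{k-3}-1}.
\]
\end{theorem}
\begin{proof}
Treewidth and size are given by Proposition~\ref{prop:enc}. Note that $R\le2^{4w-1}<2^{4w}-1$ and that the claimed bound equals~$2^\ell$. Let $\mathcal K$ be an $R$-trace. By Lemma~\ref{lem:crit}, it suffices to find for every $c\in C$ a critical member of $\mathcal K$ that fits~$c$.

The empty assignment fits $c$, and all $2^h-1$ nodes are full in its free set. Suppose that $\alpha\in\mathcal K$ fits $c$ and that more than $2^h/3$ nodes are full in $X=\free(\alpha)$. By Observation~\ref{obs:diff}, $f_\alpha$ is not constant. So $\alpha$ is non-trivial and has an $R$-split in $\mathcal K$, say along $(X_1,X_2)$, and $\rk_\alpha(X_1,X_2)\le R$.

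By Lemma~\ref{lem:few}, at most $4w+1<2^k$ of the nodes that are full in $X$ are full in neither part. By Lemma~\ref{lem:wide}, all others are full in the same part, say in~$X_1$. There is at least one such node, since $2^h/3>2^k$. Lemma~\ref{lem:fit} now gives a member of $\mathcal K$ with free set $X_1$ that fits~$c$.

We repeat this step as long as more than $2^h/3$ nodes are full. The free set shrinks each time, so the process stops. Every step loses fewer than $2^k$ full nodes, so the last subproblem is critical.
\end{proof}

\begin{corollary}\label{cor:threshold}
For $k\ge4$ and $R\ge2$, let $\theta(k,R)$ be the infimum of all $d$ such that the instances of treewidth at most $k$ have $R$-traces of size $O(\|F\|^d)$. Then
\begin{align*}
 2^{k-3}-1\le\theta(k,R)&\le2^{k+1}+1&&\text{if }R\le2^{2^k}/512,\\
 \theta(k,R)&\le1&&\text{if }R\ge2^{2^k}.
\end{align*}
The bounds in the first line also hold for decision-DNNFs of the projected function. In particular, there is no function $g$ for which decision-DNNFs of size $g(k)\cdot\|F\|^{o(2^k)}$ always exist.
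\end{corollary}
\begin{proof}
Fix $k$ and let $h$ grow in Theorem~\ref{thm:lower}. Combine this with Theorem~\ref{thm:upper} and Proposition~\ref{prop:dnnf}.
\end{proof}

\begin{corollary}
There is a family of instances that the algorithm of~\cite{FHMW18} solves in polynomial time and whose projected functions need decision-DNNFs of size $\|F\|^{\Omega(\log\|F\|)}$.
\end{corollary}
\begin{proof}
Take $F=F_{k,h}$ with $h=2^{k+4}$. Then $2^{2^{k+4}}\le\|F\|\le2^{O(2^k)}$, and the bound of Theorem~\ref{thm:lower} is $2^{\Omega(4^k)}$.
\end{proof}

\begin{remark}
The lower bound extends in three ways.
\begin{enumerate}
\item The proof splits only subproblems with more than $2^h/3$ full nodes. These have more than $|P|/4$ free variables. So Theorem~\ref{thm:lower} holds even if all subproblems with at most $|P|/4$ free variables are handed to another solver at no cost.
\item Traces depend only on the projected function. The usual splitting of long clauses by fresh non-projection variables preserves this function and gives hard 3-CNF instances of treewidth at most $k+1$.
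\item A counter might also branch on non-projection variables whose values are determined by the projection variables. Substitute $v\oplus v_0$ for every non-projection variable $v$, where $v_0$ is one fresh non-projection variable. This preserves the projected function and raises the treewidth by at most one. Flipping all non-projection variables now maps models to models, so this rule never applies.
\end{enumerate}
\end{remark}

\section{Correctness of the Encoding}\label{sec:enc}

It remains to prove Proposition~\ref{prop:enc}. Here the exact width matters, since one additional variable per bag would square the table size in Theorem~\ref{thm:upper}(a). A \emph{register} is a tuple of $k$ non-projection variables, with values in $Q=\{0,1\}^k$. The next lemma rests on the known fact that every map can be computed in place~\cite{BGT09}. We include a proof.

\begin{lemma}\label{lem:copy}
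Let $\varphi\colon Q\to Q$, and let $r,r'$ be disjoint registers. The condition $r'=\varphi(r)$ can be expressed, using fresh non-projection variables, by a formula of size $2^{O(k)}$. This formula has a tree decomposition of width $k$ that is a path with end bags $r$ and~$r'$.
\end{lemma}
\begin{proof}
Call a map $Q\to Q$ \emph{elementary} if it preserves all coordinates except one fixed coordinate. Transposing two neighbors of the cube $Q$ is elementary, and every transposition is a product of at most $2k$ such maps. A \emph{merge} sends one point to another and fixes all other points. It is elementary if the two points are neighbors. Otherwise it is conjugate to an elementary merge by a transposition. We obtain $\varphi$ by merging each non-empty preimage $\varphi^{-1}(v)$ into one of its points and then applying a permutation. So $\varphi$ is a composition of $O(k2^k)$ elementary maps. We append $k$ identity maps, one for each coordinate.

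Start with the bag~$r$. For each map in turn, introduce a new variable for its coordinate, define that variable from the current $k$ variables by $2^k$ clauses, and remove the old variable for that coordinate. In the last $k$ steps, the new variables are those of~$r'$.
\end{proof}

We write the elements of $Q$ as $(u,a,b)$, with $u\in\{0,1\}^{k-2}$ and bits $a,b$.

\begin{definition}
A \emph{network} consists of pairwise disjoint registers and of constraints of two kinds.
\begin{itemize}
\item A \emph{list constraint} has one or two registers, at most four projection variables, and between 1 and $2^k$ \emph{options}. An option prescribes values for all its registers and for some of its projection variables. The constraint holds if some option is met.
\item A \emph{product constraint} on registers $r_1,r_2,r$ holds if $r_1=(u,a,b)$, $r_2=(u,b,b')$, and $r=(u,a,b')$ for some $u,a,b,b'$.
\end{itemize}
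The incidence graph of registers and constraints must be a tree, and each projection variable must belong to exactly one constraint.
\end{definition}

\begin{lemma}\label{lem:net}
For a network with $m$ constraints, there is a formula $F$ of size $2^{O(k)}m$ and treewidth at most $k$ such that, for every assignment $y$ to the projection variables, $F[y]$ is satisfiable if and only if the network is satisfiable under~$y$.
\end{lemma}
\begin{proof}
Create one bag for each register. For a list constraint, take a fresh register $\rho$ with its own bag, and fix a surjection from $Q$ onto the options. Each register of the constraint is then a function of $\rho$, which we express by Lemma~\ref{lem:copy}. For each projection variable $p$ of the constraint, attach the bag $\rho\cup\{p\}$ and add clauses that force the value of $p$ prescribed by the selected option, if any.

For a product constraint, take one bag of $k+1$ fresh variables $(u,a,b,b')$. Connect its parts $(u,a,b)$, $(u,b,b')$, and $(u,a,b')$ to the three registers by Lemma~\ref{lem:copy}, with the identity map.

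Different constraints share only registers, and the incidence graph is a tree. So the pieces form a tree decomposition of width at most~$k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enc}]
Identify $\{0,1\}^{k-2}$ with $[w]\cup\{\ok,\al\}$. We build the network bottom-up from parts, each of which has an output register. Under an assignment to $P$, the feasible values of an output register form a subset of~$Q$. We view this subset as one Boolean $2\times2$ matrix for each $u$, called \emph{block}~$u$. A product constraint on the outputs of two disjoint parts multiplies their matrices block by block.

For every node $t$ we use the following list constraints, where $a,b,\varepsilon$ range over $\{0,1\}$.
\begin{itemize}
\item The \emph{matrix source} for $j\in[w]$ has one register and $2w+6$ options. It allows $(j,a,b)$ if $M_{t,j}[a,b]=1$, and $(\ok,0,0)$ if $M_{t,j}=S^\varepsilon$. It always allows $(u,a,a)$ for $u\notin\{j,\ok\}$.
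\item The \emph{control source} has one register and $4w+6$ options. It allows $(j,a,b)$ for $j\in[w]$ if $z_t=a\oplus b$. It allows $(\al,a,a)$ if $z_t=o_t=\varepsilon$, and $(\ok,0,0)$ if $z_t=o_t=q_t=\varepsilon$.
\item The \emph{test} for $j\in[w]$ has an input and an output register. It may pass on unchanged each of the $4w$ values with $u\in[w]$, as well as $(\ok,0,0)$, $(\al,0,0)$, $(\al,1,1)$, and $(\al,0,1)$. It may also turn $(j,a,b)$ into $(\al,0,1)$ if $e_{t,j}=a\oplus b\oplus1$. These are $4w+8=2^k$ options.
\end{itemize}
The part for $t$ multiplies, in this order, its $w$ matrix sources, its control source, and the parts of its children, if any. It then sends the result through its $w$ tests. We claim that its output has the following blocks.
\begin{enumerate}
\item[(i)] Block $j\in[w]$ is $A_{t,j}$.
\item[(ii)] In block $\ok$, entry $(0,0)$ is 1 if and only if all nodes of $T_t$ are proper. The other entries are~0.
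\item[(iii)] In block $\al$, entry $(1,0)$ is 0, and each diagonal entry is 1 if and only if all nodes of $T_t$ are open. Entry $(0,1)$ is 1 if and only if some $s\in T_t$ fires and all nodes of $T_t\setminus T_s$ are open.
\end{enumerate}

We proceed by induction. The product of the sources has $M_{t,j}S^{z_t}$ in block~$j$. Its block $\ok$ has a single 1 at $(0,0)$ if $t$ is proper, and is zero otherwise. Its block $\al$ is $S^0$ if $t$ is open, and is zero otherwise. Multiplying by the outputs of the children yields (i), (ii), and the first sentence of~(iii). At this point, entry $(0,1)$ of block $\al$ is 1 exactly if $t$ is open, one child has this entry, and all nodes in the subtree of the other child are open. This is the condition in (iii) for $s\ne t$. The tests preserve every value that can occur. They add $(\al,0,1)$ exactly if $t$ fires, which is the case $s=t$. This proves the claim.

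A final list constraint restricts the output of the root to $(\ok,0,0)$ and $(\al,0,1)$. By (ii) and (iii), the network is satisfiable under $y$ if and only if $f_{k,h}(y)=1$. It has $O(w2^h)$ constraints, so Lemma~\ref{lem:net} gives a formula of treewidth at most $k$ and size at most $2^{h+O(k)}$. Every variable of $P$ occurs in it, so its size is at least $|P|=(5w+3)(2^h-1)\ge2^h$.
\end{proof}

\section{Conclusions}

We studied counters for \PMC{} whose subproblems arise by assigning projection variables and are combined by bilinear identities. In this model, tables with $2^{2^k}$ rows give traces of linear size for every fixed treewidth~$k$. Tables that are smaller by a factor of 512 need $n^{\Theta(2^k)}$ subproblems in the worst case, as does plain branching with caching. A counter that is to match the guarantee of Fichte et al.~\cite{FHMW18} must therefore combine almost full tables or leave the model, for instance by counting intersections as their algorithm does.

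The exact threshold between $2^{2^k}/512$ and $2^{2^k}$ remains open, and so does the factor in front of $2^k$ in the exponent, which lies asymptotically between $1/8$ and~$2$. We also do not know whether a similar bound holds when subproblems are cached up to renaming and negation of variables.

\end{document}
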